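\documentclass[a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Proposition}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\AL}{\mathcal{AL}}
\newcommand{\Sall}{\Sigma_{\mathrm{all}}}
\newcommand{\Salt}{\Sigma_{\mathrm{alt}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}

\begin{document}

\title{On the information in link polynomials of closed braids}
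\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix the number of strands. We prove that each of the Alexander, Jones, $\mathrm{SL}_N$, HOMFLYPT and Kauffman polynomials of a random closed braid with $n$ crossings determines the matrix of the braid, in the underlying representation, up to $o(n)$ bits. The number of values of the polynomial also has the same exponential growth rate as the number of matrices. Thus, on a fixed number of strands, an exponential loss of distinguishing power can only come from a local relation. There is no such loss for the Kauffman polynomial, and none for any of these polynomials on alternating braids. As an application, each of them takes at least $(4-o(1))^n$ values on prime alternating knots with at most $n$ crossings.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{S:Intro}

How much does a link polynomial remember about a link? For a finite set $X$ of links and an invariant $Q$, Kelom\"aki, Lacabanne, Tubbenhauer, Vaz and Zhang \cite{KLTVZ} measure this by the \emph{value ratio}
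\[
v_Q(X)=\#Q(X)/\#X
\]
and by the sizes of the fibers of $Q$. On prime alternating links with at most $n$ crossings, they show that the standard polynomials have exponentially small value ratio and, typically, exponentially large fibers. Their proof uses mutation, and they suggest as an informal principle that every local relation causes a loss of this size. We study the converse: can a link polynomial lose exponentially for any other reason?

Here is the setting. Fix $b\geq3$, let $B_b$ be the braid group with generators $\sigma_1,\dots,\sigma_{b-1}$, and let $\Sigma$ be one of the alphabets
\[
\Sall=\{\sigma_1^{\pm1},\dots,\sigma_{b-1}^{\pm1}\},\qquad
\Salt=\{\sigma_1,\sigma_2^{-1},\sigma_3,\sigma_4^{-1},\dots\}.
\]
A \emph{word} is a word in $\Sigma$. Words in $\Salt$ close up to alternating diagrams. Let $\cB_n$ be the set of oriented links that are closures of words of length at most $n$. Let $W_n$ be a uniformly random word of length $n$, and $L_n$ its closure. The \emph{relative fiber size} of a possible value $L$ of $L_n$ is
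\[
m_Q(L,n)=\Prob\big(Q(L_n)=Q(L)\big)\big/\Prob(L_n=L).
\]
For a uniform distribution on links this quotient would be the cardinality of the fiber.

Throughout, $Q$ is the Alexander, Jones, $\mathrm{SL}_N$ ($N\geq2$), HOMFLYPT or Kauffman polynomial. Each has the form
\begin{equation}\label{Eq:Trace}
Q(\widehat\beta)=c^{e(\beta)}\sum_\lambda c_\lambda\tr\rho_\lambda(\beta),\qquad\beta\in B_b.
\end{equation}
Here $e$ is the writhe, the $\rho_\lambda$ are distinct irreducible representations of $B_b$, and $c,c_\lambda$ are nonzero rational functions. Put $\rho_Q=\bigoplus_\lambda\rho_\lambda$. A \emph{local relation} for $Q$ on $\Sigma$ is a pair of words that represent different braids and have the same matrix under $\rho_Q$. Exchanging them inside a closed $b$-braid does not change $Q$.

With $H$ denoting Shannon entropy, the growth rate and the entropy rate of the matrices are
\[
\omega_Q=\lim_{n\to\infty}\#\{\rho_Q(w)\mid w\text{ of length}\leq n\}^{1/n},\qquad
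h_Q=\lim_{n\to\infty}\tfrac1nH\big(\rho_Q(W_n)\big).
\]
Both limits exist by subadditivity. Define $\omega$ and $h$ in the same way, with braids in place of matrices.

\begin{Theorem}\label{T:Main}
Fix $b\geq 3$, one of the two alphabets, and one of the polynomials $Q$ above. Then $H\big(\rho_Q(W_n)\mid Q(L_n)\big)=o(n)$. Moreover, as $n\to\infty$,
\[
v_Q(\cB_n)^{1/n}\longrightarrow\omega_Q/\omega,\qquad
\tfrac1n\log m_Q(L_n,n)\longrightarrow h-h_Q\quad\text{in probability}.
\]
\begin{enumerate}
\item[(a)] If $Q$ has no local relation on $\Sigma$, then $v_Q(\cB_n)=e^{-o(n)}$, and $m_Q(L_n,n)=e^{o(n)}$ with probability tending to one. For every $b$, this applies to the Kauffman polynomial on $\Sall$ and to all of the above polynomials on $\Salt$.
\item[(b)] If $Q$ has a local relation on $\Sall$, then $h_Q<h$. So $m_Q(L_n,n)$ is exponentially large with probability tending to one.
\end{enumerate}
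\end{Theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Polynomial & $\Salt$, any $b$ & $\Sall$, $b=3,4$ & $\Sall$, $b\geq5$\\
\midrule
Alexander & No & No & Yes\\
Jones, $\mathrm{SL}_N$, HOMFLYPT & No & No & Exactly when $\rho_Q$ is unfaithful\\
Kauffman & No & No & No\\
\bottomrule
\end{tabular}
\medskip
\caption{Is the relative fiber size of a random closed $b$-braid exponentially large? The entries combine Theorem \ref{T:Main} with Lemma \ref{L:Facts}. The Burau representation is faithful for $b=3$ \cite{MP} and unfaithful for $b\geq5$ \cite{Bi99}. For $b=4$, the middle entries of the first two rows rely on the recent preprint \cite{BBB}.}
\label{Tab:Main}
\end{table}

\subsection{What the theorem says, informally}

A link polynomial is computed in two steps. A braid is sent to a matrix, and the matrix is sent to a weighted trace. Local relations are the collisions in the first step. The second step looks much more destructive, since it keeps one linear combination of a large number of entries. Theorem \ref{T:Main} says that the second step loses nothing on the exponential scale. For the Kauffman polynomial the first step is injective, so this one polynomial takes as many values on $\cB_n$ as a complete invariant does, up to a factor $e^{o(n)}$.

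The underlying result, Theorem \ref{T:Projection}, concerns an arbitrary random vector of exponential complexity. After a short random braid has been applied to it, a single linear form retains nearly all of its entropy. This also gives information on the set $\AL_n$ of prime alternating links with at most $n$ crossings, where the number of strands is unrestricted. In Section \ref{S:Consequences} we prove
\[
\liminf_{n\to\infty}v_Q(\AL_n)^{1/n}>0.65,
\]
to be compared with the upper bound $0.9944$ of \cite{KLTVZ}. For the Jones and Kauffman polynomials we also show that the true exponential rate is the one obtained by counting skein classes of tangles, before any closure is taken.

\subsection{Remarks and earlier work}

\begin{Remark}
(\emph{Why injectivity of the representation is not enough.})
Different closed $3$-braids can have the same Jones polynomial \cite{Bir}, although the representation is faithful. At a fixed value of the variable, such coincidences can even cause exponential loss. For $b=5$ the determinant of a closed braid is computed from its Burau matrix at $-1$. By Lemma \ref{L:Alternating}, these matrices separate the $3^{n+o(n)}$ alternating $5$-braids of length at most $n$. But the determinant of an $n$-crossing link is at most $2^n$. So the proof has to use the fact that the variable is generic.
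\end{Remark}

\begin{Remark}
(\emph{Earlier counts.})
The results of \cite{St} and \cite{KLTVZ} give exponential upper bounds for the number of polynomials of alternating links. Exponential lower bounds can be obtained from determinants, that is, from numbers of spanning trees \cite{CKP}, but this route cannot go beyond $2^n$. One can also apply the pigeonhole principle to matrix entries, as Agol and Krushkal do for chromatic polynomials \cite[Section 6]{AK}. From $M$ matrices with $D$ entries this yields $M^{1/D}$ values. Theorem \ref{T:Main} removes that root. For random knot diagrams, \cite{OS} bounds the collision entropy of the Alexander polynomial below by $\frac12\log n-O(1)$.
\end{Remark}

\begin{Remark}
(\emph{What is not proved.})
A fiber of size $e^{o(n)}$ need not be a singleton, and we do not claim detection with probability one. The error terms are not uniform in $b$. In particular, the conjecture of \cite{KLTVZ} on all prime knots is not addressed here.
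\end{Remark}

\section{Proof of the main theorem}\label{S:Main}

\begin{Remark}
We use basic facts about linear algebraic groups in characteristic zero, and about entropy, for which see \cite{CT}. Several ideas below are borrowed. That long twists become invisible at roots of unity is classical, see \cite{Pr}. The Zariski closures in Lemma \ref{L:Span} are studied in much more detail by Marin \cite{Mar}. Estimates like Lemma \ref{L:Escape} are known, see \cite{Br}, and the spectral gap argument we give is in the style of \cite{Sh}. The words in Lemma \ref{L:Words} go back to Mal'cev \cite{Mal}. The last step of Theorem \ref{T:Projection} uses Slepian--Wolf hashing \cite{CT}, and the theorem is similar in spirit to the projection theorems of \cite{HS}.
\end{Remark}

The plan is as follows. We expand everything around a root of unity, so that a vector becomes a sequence of digits, and we recover the digits in order. A digit with few likely values is identified by the linear form, because a random braid rarely moves a given vector into a given hyperplane. Only boundedly many digits remain. For those we use words that agree to high order at the root of unity, yet span the whole matrix algebra. Any one of them can be planted in a random word without noticeably changing its law, and this lets one linear form do the work of all of them.

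Let $\K=\overline{\mathbb{Q}}(q,a)$.

\begin{Definition}\label{D:Admissible}
A nonzero finite dimensional representation $\rho\colon B_b\to\mathrm{GL}(V)$ over $\K$ is \emph{admissible} if it is a direct sum of absolutely irreducible representations of dimension at least two, and
\[
\big(\rho(\sigma_i)-q\big)\big(\rho(\sigma_i)+q^{-1}\big)\big(\rho(\sigma_i)-a^{-1}\big)=0\quad\text{for all }i.
\]
A linear form $\varphi\in V^*$ is \emph{cyclic} if its kernel contains no nonzero subrepresentation.
\end{Definition}

Up to and including Theorem \ref{T:Projection}, we fix an admissible $\rho$, a cyclic $\varphi$, and the alphabet $\Sigma$. We identify $V$ with $\K^d$ by a basis adapted to the direct sum. Let $\cA\subset\End(V)$ be the span of $\rho(B_b)$, and put $D=\dim\cA$. Cyclicity means that $\varphi\circ\cA=V^*$.

Let $G$ be the Zariski closure of $\rho(B_b)$ over $\overline\K$, let $G^\circ$ be its identity component, and put $S=[G^\circ,G^\circ]$.

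\begin{Lemma}\label{L:Span}
For every $N\geq1$, the Zariski closure of $\langle\rho(\sigma_i)^N\rangle$ contains $\rho(\sigma_i)^2$. The group $S$ is semisimple and spans $\cA\otimes\overline\K$.
\end{Lemma}

\begin{proof}
The matrix $\rho(\sigma_i)^2$ is diagonalizable with eigenvalues in $E=\{q^2,q^{-2},a^{-2}\}$. These generate a torsion-free group, so the closure of $\langle\rho(\sigma_i)^2\rangle$ is connected. It therefore equals the closure of $\langle\rho(\sigma_i)^{2N}\rangle$ and lies in $G^\circ$. This gives the first claim.

The three elements of $E$ are distinct, so $\rho(\sigma_i)$ is a fixed polynomial in $\rho(\sigma_i)^2$. Hence $G^\circ$ spans $\cA\otimes\overline\K$ and acts irreducibly on each summand of $V$. Thus $G^\circ$ is reductive and its center acts by scalars on each summand. So $S$ is semisimple and acts irreducibly on each summand. By the density theorem, it remains to show that two summands $\rho',\rho''$ that are isomorphic under $S$ are isomorphic under $B_b$.

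Let $\theta$ be an isomorphism of $S$-modules between them. By Schur's lemma, $\rho''(\sigma_i^2)\theta=\chi_i\theta\rho'(\sigma_i^2)$ for a scalar $\chi_i$. The matrix $\rho'(\sigma_i^2)$ has two distinct eigenvalues $x,y$. Otherwise $\sigma_i$, and with it every generator, would act by a scalar. So $x,y,\chi_ix,\chi_iy\in E$. The six quotients of distinct elements of $E$ are all different, which forces $\chi_i=1$. Hence $\theta$ intertwines every $\sigma_i^2$, and therefore every $\sigma_i$.
\end{proof}

\begin{Lemma}\label{L:Point}
There is a pair $p$ of roots of unity such that $\varphi$ and all $\rho(\sigma_i^{\pm1})$ are regular at $(q,a)=p$, and their specializations $\psi$ and $\pi$ have the following properties. Let $G_p$ be the Zariski closure of $\pi(B_b)$.
\begin{enumerate}
\item[(a)] There is an $N\geq2$ with $\pi(\sigma_i)^N=1$ for all $i$.
\item[(b)] The group $G_p^\circ$ is semisimple.
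\item[(c)] The kernel of $\psi$ contains no nonzero $G_p^\circ$-invariant subspace.
\end{enumerate}
\end{Lemma}

\begin{proof}
Every algebraic subgroup of $\mathrm{GL}_d$ in characteristic zero has a finite subgroup meeting all of its components \cite[Lemme 5.11]{BS}. By Jordan's theorem on finite linear groups, there is thus a $J=J(d)$ such that all commutators $[x^J,y^J]$ in such a group lie in its identity component. Let $\Lambda\subset B_b$ be generated by the $[x^J,y^J]$ with $x,y\in B_b$.

The $J$-th powers are dense in $G^\circ$, so the closure of $\rho(\Lambda)$ contains $S$. By Lemma \ref{L:Span}, there are $\gamma_1,\dots,\gamma_D\in\Lambda$ whose images form a basis of $\cA$. Each of the following conditions holds on a nonempty Zariski open set of points $p$:
\begin{itemize}
\item $\varphi$ and all $\rho(\sigma_i^{\pm1})$ are regular at $p$, and $q,-q^{-1},a^{-1}$ are distinct there;
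\item the $\pi(\gamma_k)$ span the endomorphism algebra of each specialized summand;
\item the forms $\psi\circ\pi(\gamma_k)$ span the dual space.
\end{itemize}
Pairs of roots of unity are Zariski dense, so one of them satisfies all three.

The first condition and the cubic relation give (a). Since $\pi(\gamma_k)\in G_p^\circ$, the third gives (c). By the second, $G_p^\circ$ acts irreducibly on each summand, so it is reductive and its center acts on each summand by scalars. By (a), its determinant on each summand is an $N$-th root of unity. Hence the center is finite, which gives (b).
\end{proof}

Fix $p$ and $N$. The order of vanishing at $p$ is a discrete valuation on $\K$. Let $\cO$ be its valuation ring, $t=q-q(p)$ a uniformizer, and $\kappa=\cO/t\cO$. The matrices $\rho(\beta)$ and the form $\varphi$ have entries in $\cO$, and they reduce to $\pi(\beta)$ and $\psi$ modulo $t$. For $x\in\cO^d$ we write $[x]_k$ for the class of $x$ modulo $t^k$.

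From now on, $U$ is a uniformly random word of length $\ell$.

\begin{Lemma}\label{L:Escape}
There are $C_0,c_0>0$ such that $\Prob\big(\psi(\pi(U)v)=0\big)\leq C_0e^{-c_0\ell}$ for all $\ell$ and all nonzero $v\in\kappa^d$.
\end{Lemma}

\begin{proof}
Choose a number field $\F$ over which $\pi$ and $\psi$ are defined and over which the exterior algebra of $\F^d$ splits into absolutely irreducible $G_p^\circ$-modules $V_1,\dots,V_r$. By expanding $v$ in an $\F$-basis of $\kappa$, we may assume that $v\in\F^d$. The group $\Gamma=\pi(B_b)$ acts on the set $\mathcal{Y}$ of subspaces of $\F^d$ that are not $G_p^\circ$-invariant.

\emph{Step 1. A finite index subgroup $\Gamma'\subset\Gamma$ contained in $G_p^\circ$ has no almost invariant vectors in $L^2(\mathcal{Y})$.}
By Lemma \ref{L:Point}(b), the one dimensional $V_i$ are trivial. So the Pl\"ucker vector of an element of $\mathcal{Y}$ has a nonzero component in some $V_i$ of dimension at least two. Taking the first such component defines a $\Gamma'$-equivariant map from $\mathcal{Y}$ to the disjoint union of the projective spaces of these $V_i$.

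Suppose that there are almost invariant unit vectors. Their squared absolute values are almost invariant probability measures. After pushing forward, passing to a subsequence and normalizing, we get almost invariant probability measures on the projective space of a single $V_i$.

Every finite index subgroup of $\Gamma'$ is Zariski dense in $G_p^\circ$, so it acts absolutely irreducibly on $V_i$. In particular, the image of $\Gamma'$ in $\mathrm{SL}(V_i)$ is infinite. Being finitely generated, it is unbounded over some completion of $\F$. Over this completion the projective space is compact, and a weak limit of our measures is $\Gamma'$-invariant. Furstenberg's lemma \cite[Section 3.2]{Zim} says that the stabilizer of a probability measure on a projective space over a local field is either compact, or has a finite index subgroup preserving a proper nonzero subspace. This is a contradiction.

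\emph{Step 2. The probability $\Prob(\pi(U)Y=Y')$ decays exponentially in $\ell$, uniformly in $Y,Y'\in\mathcal{Y}$.}
By Lemma \ref{L:Point}(a), the images of the words of length divisible by $N$ form a subgroup of finite index in $\Gamma$. Let $\Gamma'$ be its intersection with $G_p^\circ$. After padding with $N$-th powers of a letter, the identity and a finite generating set of $\Gamma'$ are represented by words of one length $m$.

Let $T$ be the average of the letters, as an operator on $L^2(\mathcal{Y})$. If $\|T^m\|=1$, then there are unit vectors on which all words of length $m$ almost agree. These would be almost invariant under $\Gamma'$. So $\|T^m\|<1$ by Step 1. The probability in question is at most $\|T^\ell\|$.

\emph{Step 3.}
Let $p_k(\ell)$ be the supremum of $\Prob(\pi(U)Y\subset\ker\psi)$ over all subspaces $Y$ of dimension at least $k\geq1$. By Lemma \ref{L:Point}(c), only $Y\in\mathcal{Y}$ can contribute, and $p_d=0$. Write $U=U_1U_2$ with $U_1$ of length $\lceil\ell/2\rceil$, and let $U_2'$ be an independent copy of $U_2$. The Cauchy--Schwarz inequality in the variable $U_1$ gives
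\begin{align*}
\Prob\big(\pi(U)Y\subset\ker\psi\big)^2
&\leq\Prob\big(\pi(U_1)(\pi(U_2)Y+\pi(U_2')Y)\subset\ker\psi\big)\\
&\leq\Prob\big(\pi(U_2)Y=\pi(U_2')Y\big)+p_{k+1}(\lceil\ell/2\rceil).
\end{align*}
By Step 2 and downward induction on $k$, every $p_k$ decays exponentially. The case $k=1$ is the claim.
\end{proof}

Next we construct the words that will be planted. It matters that their number does not depend on the order $j$ of the congruence.

\begin{Lemma}\label{L:Words}
For every $j\geq1$ there are words $w_1,\dots,w_D$ of equal length whose matrices are all congruent modulo $t^j$ and form a $\K$-basis of $\cA$.
\end{Lemma}

\begin{proof}
Write $w\sim w'$ if the two words have equal length and $\rho(w)\equiv\rho(w')$ modulo $t^j$. In that case call $\rho(w')\rho(w)^{-1}$ a \emph{ratio}. Let $R$ be the group generated by all ratios and $\overline R$ its Zariski closure. The set of ratios is closed under inversion and under conjugation by the matrix of any word. Recall that a closed submonoid of an algebraic group is a subgroup. So the matrices of words are dense in $G$, and $\overline R$ is normal in $G$.

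We claim that $S\subset\overline R$. Let $M$ be the monoid of words $w$ with $\pi(w)=1$, and let $\overline M$ be the closure of $\rho(M)$, which is a group. For a word $g$, let $g^*$ be obtained by reversing $g$ and replacing each letter $s$ by $s^{N-1}$. Then $gg^*$ and $gs^Ng^*$ lie in $M$ for every letter $s$, so $\rho(g)\rho(s)^N\rho(g)^{-1}\in\overline M$. By Lemma \ref{L:Span} and density, $\overline M$ contains all $G$-conjugates of all $\rho(\sigma_i)^2$. Hence it contains the image of the pure braid group, and therefore $G^\circ$.

Define words in two variables $x,y$ by
\[
u_1=xy,\qquad v_1=yx,\qquad u_{i+1}=u_iv_i,\qquad v_{i+1}=v_iu_i.
\]
For matrices we have $uv-vu=(u-v)(v-1)-(v-1)(u-v)$. So for $x,y\in M$, induction shows that $\rho(u_i)\equiv\rho(v_i)$ modulo $t^i$, and in particular $u_j\sim v_j$. By density, the identity $u_j(x,y)=v_j(x,y)$ holds in $G/\overline R$ for all $x,y\in G^\circ$. This identity fails in a free group of rank two, and every nontrivial connected semisimple group over $\overline\K$ contains such a group. So $S$ has trivial image in $G/\overline R$, as claimed. By Lemma \ref{L:Span}, $R$ spans $\cA$.

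Now let $\cC(w)$ be the span of the $\rho(w')\rho(w)^{-1}$ with $w'\sim w$. It contains $1$. Concatenation gives
\[
\cC(wv)\supset\cC(w)\cdot\rho(w)\cC(v)\rho(w)^{-1}.
\]
Choose $w$ with $\dim\cC(w)$ maximal. Then $\cC(wv)=\cC(w)$ for every $v$. So $\cC(w)$ is stable under right multiplication by $\rho(w)R\rho(w)^{-1}$, and hence equals $\cA$. Thus the matrices $\rho(w')$ with $w'\sim w$ span $\cA$, and we choose a basis among them.
\end{proof}

The following lemma is the central step. It says that no single digit can hide a positive proportion of the entropy from the linear form.

\begin{Lemma}\label{L:Digit}
For every $\varepsilon>0$ there is an $\ell_1$ with the following property. Let $\ell\geq\ell_1$, let $X$ be a finitely supported random vector in $\cO^d$ that is independent of $U$, and put $Z=\varphi(\rho(U)X)$. Then, for every $k\geq0$,
\[
H\big([X]_{k+1}\mid[X]_k,U,Z\big)\leq\varepsilon H(X).
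\]
\end{Lemma}

\begin{proof}
It suffices to treat $k=0$. For general $k$, condition on $[X]_k=[x]_k$, apply this case to $(X-x)/t^k$, and average.

For a word $u$, let $f_u(j)$ be the entropy of $\varphi(\rho(u)X)$ modulo $t^j$. Let $f(j)$ be its average over the words of length $\ell$. These functions are nondecreasing in $j$ and take values in $[0,H(X)]$.

Fix $j\geq1$, and take words $w_1,\dots,w_D$ as in Lemma \ref{L:Words}, of length $r$. Let $\cA_\cO$ be the lattice of elements of $\cA$ with entries in $\cO$. There are $s,s'\geq0$ with
\[
t^s\cA_\cO\subset\sum_i\cO\rho(w_i),\qquad t^{s'}(\cO^d)^*\subset\varphi\circ\cA_\cO.
\]
Put $j'=\max(j,s+s')+1$. The numbers $r$ and $j'$ depend on $j$, but not on $X$ or $\ell$.

Let $g,g'$ be any words, and set $Z_i=\varphi(\rho(gw_ig')X)$. Since $\rho(g)\cA_\cO\rho(g')=\cA_\cO$, every coordinate of $t^{j'-1}X$ is an $\cO$-linear combination of $Z_1,\dots,Z_D$, with coefficients independent of $X$. So the $Z_i$ modulo $t^{j'}$ together determine $[X]_1$. On the other hand, all $Z_i$ agree modulo $t^j$. Therefore
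\begin{equation}\label{Eq:Digit}
H\big([X]_1\mid Z_1\big)
\leq\sum_{i=1}^DH\big(Z_i\bmod t^{j'}\mid Z_i\bmod t^j\big)
=\sum_{i=1}^D\big(f_{gw_ig'}(j')-f_{gw_ig'}(j)\big).
\end{equation}

Mark $m=\lfloor\ell/r\rfloor$ disjoint blocks of length $r$ in $U$ and pick one uniformly at random. Let $U^{(i)}=gw_ig'$ be the result of overwriting this block with $w_i$. With respect to the uniform law, $U^{(i)}$ has density $|\Sigma|^rN_i/m$, where $N_i$ is the number of marked blocks equal to $w_i$. Under the uniform law, $N_i$ is binomial with parameters $m$ and $|\Sigma|^{-r}$. So the density differs from $1$ by at most
\[
\delta=(|\Sigma|^r/m)^{1/2}
\]
in $L^1$. Replacing $U^{(i)}$ by $U$ thus changes the mean of any function with values in $[0,H(X)]$ by at most $\delta H(X)$. Averaging \eqref{Eq:Digit} gives
\[
H\big([X]_1\mid U,Z\big)\leq D\big(f(j')-f(j)\big)+(D+1)\delta H(X).
\]

Finally, let $j_0=1$ and $j_{i+1}=(j_i)'$, and put $I=\lceil2D/\varepsilon\rceil$. For some $i<I$ we have $f(j_{i+1})-f(j_i)\leq H(X)/I$. Choose $\ell_1$ so large that $(D+1)\delta\leq\varepsilon/2$ for each of $j_0,\dots,j_{I-1}$ whenever $\ell\geq\ell_1$. This choice does not depend on $X$, and the lemma follows.
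\end{proof}

Say that a random vector in $V=\K^d$ has \emph{complexity at most $m$} if it takes at most $e^m$ values and, after multiplication by one fixed nonzero scalar, its coordinates are polynomials in $q,a$ of degree at most $m$.

\begin{Theorem}\label{T:Projection}
\textup{(\textbf{One linear form suffices.})}
Let $\rho$ be admissible and $\varphi$ cyclic. For all $C,\varepsilon>0$ there is an $\ell_0$ with the following property. If $\ell\geq\ell_0$, and $X$ is a random vector of complexity at most $C\ell$ that is independent of $U$, then
\[
H\big(X\mid U,\varphi(\rho(U)X)\big)\leq\varepsilon\ell.
\]
\end{Theorem}

\begin{proof}
We may assume that the coordinates of $X$ are polynomials of degree at most $C\ell$. A nonzero polynomial vanishes at $p$ to order at most its degree. So $[X]_{k_*}$ determines $X$, where $k_*=\lfloor C\ell\rfloor+1$. Put $Z=\varphi(\rho(U)X)$ and $\eta=c_0/2$, with $c_0$ from Lemma \ref{L:Escape}.

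We only consider classes that meet the support of $X$. Call a class $[x]_{k+1}$ \emph{large} if it contains at least a proportion $e^{-\eta\ell}$ of the points of the support that lie in $[x]_k$. Each class modulo $t^k$ contains at most $e^{\eta\ell}$ large classes. Let $\cH$ be the random set of those $k<k_*$ for which $[X]_{k+1}$ is not large. The support has at most $e^{C\ell}$ points, so $\#\cH\leq M=\lfloor C/\eta\rfloor$. In particular, $H(\cH)=O(\log\ell)$.

Let $\mathcal{E}$ be the event that, for some $k<k_*$, there is a large class $[y]_{k+1}\neq[X]_{k+1}$ with
\[
[y]_k=[X]_k\qquad\text{and}\qquad\varphi(\rho(U)y)\equiv Z\bmod t^{k+1}.
\]
The congruence says that $\psi(\pi(U)v)=0$, where $v\neq0$ is the reduction of $(y-X)/t^k$. Conditioning on $X$ and using Lemma \ref{L:Escape}, we obtain
\[
\Prob(\mathcal{E})\leq k_*e^{\eta\ell}C_0e^{-c_0\ell},
\]
which is exponentially small. Outside $\mathcal{E}$, and for $k\notin\cH$, the class $[X]_{k+1}$ can be read off from $[X]_k$, $U$ and $Z$: it is the only large class in $[X]_k$ that satisfies the congruence.

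List the elements of $\cH$ as $k_1<k_2<\cdots$, continue the list with copies of $k_*$ up to the index $M+1$, and put $k_0=-1$. By the chain rule,
\begin{align*}
H(X\mid U,Z)\leq H(\cH)
&+\sum_{i=0}^{M}H\big([X]_{k_{i+1}}\mid[X]_{k_i+1},U,Z,\cH\big)\\
&+\sum_{i=1}^{M}H\big([X]_{k_i+1}\mid[X]_{k_i},U,Z,\cH\big).
\end{align*}
By the previous paragraph and Fano's inequality, each term of the first sum is at most $\log2+\Prob(\mathcal{E})C\ell=O(1)$. The set $\cH$ is a function of $X$. So, conditionally on $\cH$, the word $U$ is still uniform and independent of $X$, and the $k_i$ are constants. By Lemma \ref{L:Digit}, each term of the second sum is $o(\ell)$, uniformly in $X$. As $M$ does not depend on $\ell$, the theorem follows.
\end{proof}

We return to link polynomials. The next lemma collects known facts.

\begin{Lemma}\label{L:Facts}
For each of our polynomials $Q$, formula \eqref{Eq:Trace} holds over $\K$ with absolutely irreducible $\rho_\lambda$ that satisfy the cubic relation of Definition \ref{D:Admissible}. The matrix $\rho_Q(\beta)$ determines the writhe and the reduced Burau matrix of $\beta$. For the Kauffman polynomial, $\rho_Q$ is faithful.
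\end{Lemma}

\begin{proof}
For the HOMFLYPT polynomial, the $\rho_\lambda$ are the irreducible representations of the Hecke algebra with eigenvalues $q,-q^{-1}$, indexed by the partitions of $b$. The $\mathrm{SL}_N$ polynomial uses the partitions with at most $N$ rows, and $N=2$ gives the Jones polynomial. The Alexander polynomial uses the hooks, which give the exterior powers of the reduced Burau representation up to rescaling. For all this see \cite{Jo}.

For the Kauffman polynomial, the $\rho_\lambda$ are all irreducible representations of the Birman--Murakami--Wenzl algebra. This algebra is split semisimple over $\K$, its Markov trace is nondegenerate, and it has the Hecke algebra as a quotient \cite{BW,We}.

In every case the partitions $(b)$ and $(b-1,1)$ occur. They give $\beta\mapsto q^{e(\beta)}$ and a rescaling of the reduced Burau representation. For the Kauffman polynomial, one $\rho_\lambda$ is a rescaling of the Lawrence--Krammer representation \cite{Zin}, which is faithful \cite{Bi01,Kr}.
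\end{proof}

\begin{Lemma}\label{L:Closure}
Fix $\varepsilon>0$ and put $\ell=\lceil\varepsilon n\rceil$. If $W$ is a random word of length at most $n$ that is independent of $U$, then
\[
H\big(\rho_Q(W)\mid U,Q(\widehat{UW})\big)=o(n),
\]
uniformly in the law of $W$.
\end{Lemma}

\begin{proof}
Let $V$ be the direct sum of the matrix algebras of those $\rho_\lambda$ that have dimension at least two. Under left multiplication it is an admissible representation $\rho$. The form $\varphi(x)=\sum c_\lambda\tr x_\lambda$ is cyclic, because all $c_\lambda$ are nonzero. Let $X\in V$ be the image of $W$. Clearing the denominators of the letters shows that $X$ has complexity $O(n)$.

One dimensional representations of $B_b$ factor through the writhe. So $U$, $e(W)$ and $Q(\widehat{UW})$ determine $\varphi(\rho(U)X)$, while $e(W)$ and $X$ determine $\rho_Q(W)$. Since $H(e(W))=O(\log n)$, the claim follows from Theorem \ref{T:Projection}.
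\end{proof}

The last two lemmas are of a standard kind, and we include the short proofs. For the second, compare \cite{Ka}.

\begin{Lemma}\label{L:Alternating}
Two words in $\Salt$ with the same reduced Burau matrix at $-1$ differ by commutations of distant letters. Consequently, none of our polynomials has a local relation on $\Salt$, and $\omega=4\cos^2\frac{\pi}{b+1}$ for this alphabet.
\end{Lemma}

\begin{proof}
At $-1$, the generator $\sigma_i^{\pm1}$ changes only the $i$-th coordinate of $(x_1,\dots,x_{b-1})$, by adding $\pm(x_{i+1}-x_{i-1})$. Here $x_0=x_b=0$. Put $y_i=\epsilon_ix_i$, where $\epsilon_1=1$ and $\epsilon_{i+1}=(-1)^{i+1}\epsilon_i$. Then the $i$-th letter $s_i$ of $\Salt$ acts by
\[
y_i\mapsto y_{i-1}+y_i+y_{i+1}.
\]
Call $i$ a \emph{peak} of a positive vector $y$ if $y_i>y_{i-1}+y_{i+1}$. The vector $\mathbf{1}=(1,\dots,1)$ has no peak. After applying $s_i$, the index $i$ is a peak, its neighbors are not, and the status of every other index is unchanged. By induction, the peaks of $w\mathbf{1}$ are exactly the $i$ for which $s_i$ can be commuted to the left end of $w$. So two words with equal matrices are both empty, or can be made to start with the same letter. Cancelling it and repeating proves the first claim.

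The claim on local relations now follows from Lemma \ref{L:Facts}. By the Cartier--Foata formula \cite{CF}, the generating function of words up to commutation is $1/P_{b-1}(z)$, where $P_{-1}=P_0=1$ and $P_r=P_{r-1}-zP_{r-2}$. The smallest root of $P_{b-1}$ is $1/(4\cos^2\frac{\pi}{b+1})$.
\end{proof}

\begin{Lemma}\label{L:Drop}
If $\Sigma=\Sall$ and $\rho_Q$ is not faithful, then $h_Q<h$.
\end{Lemma}

\begin{proof}
Let $\mathcal{N}=\ker\rho_Q$. Its elements have writhe zero. We first show that it contains a free group of rank two.

Let $\rho$ be the sum of the Kauffman constituents of dimension at least two. It is admissible, and injective on braids of writhe zero. If $\mathcal{N}$ contains no such free group, then $\rho(\mathcal{N})$ is virtually solvable by the Tits alternative \cite{Ti}. Its closure then meets $S$ in a virtually solvable normal subgroup, which must be finite. For $x\in\rho(\mathcal{N})$, the map $s\mapsto[x,s]$ sends the connected group $S$ to this finite group, so it is trivial. By Lemma \ref{L:Span}, $x$ commutes with $\rho(B_b)$. Hence $\mathcal{N}$ is central in $B_b$. But the center contains no nontrivial braid of writhe zero, a contradiction.

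So let $x,y\in\mathcal{N}$ generate a free group of rank two. After padding with $\sigma_1\sigma_1^{-1}$, the braids $x^{\pm1},y^{\pm1}$ are given by four words of one length $r$. Cut $W_n$ into blocks of length $r$, and let $W_n^*$ be obtained by blanking out every block that equals one of these four words. Then $W_n^*$ determines $\rho_Q(W_n)$. Given $W_n^*$, the blanks are filled uniformly and independently.

Convolution with the uniform measure on $\{x^{\pm1},y^{\pm1}\}$ has norm $\sqrt3/2$ on $L^2(B_b)$, by \cite{Ke}. So if there are $k$ blanks, every braid has conditional probability at most $(\sqrt3/2)^k$. The mean of $k$ is $4|\Sigma|^{-r}\lfloor n/r\rfloor$. Hence the conditional entropy of the braid given its matrix grows linearly in $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}]
Fix $\varepsilon\in(0,1)$ and write $W_n=UW$ with $U$ of length $\lceil\varepsilon n\rceil$. By Lemma \ref{L:Closure},
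\[
H\big(\rho_Q(W_n)\mid Q(L_n)\big)\leq H(U)+o(n)=\varepsilon n\log|\Sigma|+o(n).
\]
Since $\varepsilon$ is arbitrary, the left side is $o(n)$.

Next we count values. The matrix $\rho_Q(\beta)$ determines $Q(\widehat\beta)$, so $\#Q(\cB_n)\leq\omega_Q^ne^{o(n)}$. Conversely, choose one word for each matrix of a word of length at most $n$, and let $W$ be uniform among the chosen words. Lemma \ref{L:Closure} gives
\[
n\log\omega_Q\leq H\big(\rho_Q(W)\mid U\big)\leq\log\#Q(\cB_{n+\lceil\varepsilon n\rceil})+o(n).
\]
As $\#Q(\cB_n)$ is monotone in $n$ and $\varepsilon$ is arbitrary, $\#Q(\cB_n)^{1/n}\to\omega_Q$. The number $\#\cB_n$ lies between the number of Kauffman polynomials and the number of braids. By Lemma \ref{L:Facts}, both have growth rate $\omega$. This gives the limit of $v_Q(\cB_n)^{1/n}$.

For a finitely supported random variable $Y$, let $\iota(Y)$ be minus the logarithm of the probability of the observed value. If $Y'$ is a function of $Y$, then $\iota(Y)-\iota(Y')$ is nonnegative with mean $H(Y\mid Y')$. The Shannon theorem for random walks on groups \cite[Theorem 2.1]{KV} says that $\frac1n\iota(\rho_Q(W_n))\to h_Q$ in probability. By the first paragraph, also $\frac1n\iota(Q(L_n))\to h_Q$ in probability. Further, $\iota(L_n)$ lies between the corresponding quantities for the Kauffman polynomial and for the braid, so $\frac1n\iota(L_n)\to h$. The second limit follows, since
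\[
\log m_Q(L_n,n)=\iota(L_n)-\iota(Q(L_n)).
\]

If there is no local relation, then $\omega_Q=\omega$ and $h_Q=h$. Together with Lemmas \ref{L:Facts} and \ref{L:Alternating}, this proves (a). Part (b) is Lemma \ref{L:Drop}.
\end{proof}

\section{Further consequences}\label{S:Consequences}

We give four applications. The first and third concern the prime alternating links of \cite{KLTVZ}. By \cite{ST}, their number $\#\AL_n$ has growth rate
\[
\lambda=(\sqrt{21001}+101)/40=6.1479\ldots.
\]

\subsection{Many values on prime alternating knots}

\begin{Proposition}\label{P:Four}
\textup{(\textbf{A lower bound.})}
Let $Q$ be the Alexander, Jones, $\mathrm{SL}_N$, HOMFLYPT or Kauffman polynomial. Then $Q$ takes at least $(4-o(1))^n$ values on prime alternating knots with at most $n$ crossings. Hence $\liminf v_Q(\AL_n)^{1/n}\geq4/\lambda>0.65$.
\end{Proposition}

\begin{proof}
Fix $b$ and $\varepsilon>0$, and use the alphabet $\Salt=\{s_1,\dots,s_{b-1}\}$. By Lemma \ref{L:Alternating}, there are at least $\omega^n/b!$ words of length at most $n$ with distinct matrices and a common underlying permutation. Let $W$ be uniform among them. Choose a permutation that $U$, of length $\lceil\varepsilon n\rceil$, induces with probability at least $1/b!$. Let $g$ be a word of bounded length that begins with $(s_1\cdots s_{b-1})^2$, and such that $UWg$ induces a $b$-cycle whenever $U$ induces the chosen permutation.

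Apply Lemma \ref{L:Closure} to $Wg$. By averaging, there is a word $u$ of length $\varepsilon n+O(1)$ with the chosen permutation for which $H\big(\rho_Q(Wg)\mid Q(\widehat{uWg})\big)=o(n)$. So $Q$ takes at least $\omega^ne^{-o(n)}$ values on the closures of the words $uWg$.

These closures are alternating knot diagrams with at most $(1+\varepsilon)n+O(1)$ crossings. Each word contains $s_i,s_{i+1},s_i,s_{i+1}$ as a subsequence for $1\leq i\leq b-2$. Hence the diagram is reduced and no two regions share more than one edge. By Menasco's theorem \cite{Me}, the knots are prime. Now let $\varepsilon\to0$ and $b\to\infty$, and recall that $\omega=4\cos^2\frac{\pi}{b+1}$.
\end{proof}

\subsection{Arbitrary tangles}

In this subsection and the next, $Q$ is the Jones or the Kauffman polynomial. Fix $k\geq2$, and consider tangle diagrams in a disk with $2k$ endpoints whose union with the boundary circle is connected. Such a diagram $T$ has a class $[T]$ in the Kauffman bracket skein module, respectively the Kauffman skein module, $V$. In the first case we put $q=A^2$ and multiply by one factor $A$ per crossing, so that $V$ and $[T]$ are defined over $\K$.

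Two diagrams with the same class form a local relation: exchanging them in any link diagram changes $Q$ at most by a monomial. For diagrams with $O(n)$ crossings, framings and orientations produce only $O(n)$ different monomials, so they do not affect exponential rates.

We take words in either alphabet of $B_{2k-1}$ and attach them to the first $2k-1$ endpoints. Fix a tangle diagram with which to close, and write $\overline{uT}$ for the resulting link.

\begin{Proposition}\label{P:Tangles}
\textup{(\textbf{Closing tangles.})}
Fix $k$, the closing tangle and $\varepsilon>0$. Let $\cT$ be any set of such diagrams with at most $n$ crossings. For all but a proportion $o(1)$ of the words $u$ of length $\lceil\varepsilon n\rceil$,
\[
\#\{Q(\overline{uT})\mid T\in\cT\}\geq e^{-o(n)}\cdot\#\{[T]\mid T\in\cT\}.
\]
The error terms do not depend on $\cT$.
\end{Proposition}

\begin{proof}
The module $V$ is the standard module with one through strand of the Temperley--Lieb algebra, respectively the Birman--Murakami--Wenzl algebra, on $2k-1$ strands. It is absolutely irreducible of dimension at least two \cite{Jo,We}, so it is admissible. Closing defines a nonzero linear form $\varphi$, which is therefore cyclic. Up to a monomial, $Q(\overline{uT})=\varphi(\rho(u)[T])$.

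Let $X$ be uniform on $\{[T]\mid T\in\cT\}$. There are $e^{O(n)}$ diagrams \cite{Tu}, and resolving one by skein relations produces coefficients of degree $O(n)$ over a common denominator. So $X$ has complexity $O(n)$. By Theorem \ref{T:Projection} and Markov's inequality, $H\big(X\mid\varphi(\rho(u)X)\big)=o(n)$ for all but a proportion $o(1)$ of the words $u$. For these words, $\varphi(\rho(u)X)$ takes at least $e^{H(X)-o(n)}$ values.
\end{proof}

\subsection{The rate for prime alternating links}

Take a reduced prime alternating diagram on the sphere with at most $n$ crossings, and cut out one crossing. Number the four endpoints cyclically, in such a way that attaching words in $\{\sigma_1,\sigma_2^{-1}\}$ keeps the diagram alternating. Let $\tau_Q(n)$ be the number of skein classes of the tangles obtained in this way.

\begin{Proposition}\label{P:Rate}
\textup{(\textbf{The rate is local.})}
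For the Jones and Kauffman polynomials, the sequences $v_Q(\AL_n)^{1/n}$ and $\tau_Q(n)^{1/n}/\lambda$ have the same upper limit and the same lower limit.
\end{Proposition}

\begin{proof}
With our numbering, the removed crossing is always the same tangle, and we use it to close. Every link in $\AL_n$ arises in this way, so $\#Q(\AL_n)\leq O(n)\,\tau_Q(n)$.

A diagram is reduced and prime exactly when its Tait graph is nonseparable with at least two edges. Attaching a letter before closing doubles or subdivides the edge that belongs to the removed crossing, and this preserves nonseparability. By \cite{Me}, all links $\overline{uT}$ are therefore prime and alternating. Proposition \ref{P:Tangles} with $k=2$ gives
\[
\tau_Q(n)\leq e^{o(n)}\,\#Q(\AL_{n+\lceil\varepsilon n\rceil})
\]
for every $\varepsilon>0$. Both counts are monotone in $n$ and at most exponential, so the claim follows on letting $\varepsilon\to0$.
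\end{proof}

\subsection{Categorification}

The data in \cite{KLTVZ} suggest that most link homologies distinguish few more knots than the polynomials do. On a fixed number of strands, and in the absence of local relations, no invariant can improve on these polynomials by an exponential factor.

\begin{Proposition}\label{P:Categorification}
\textup{(\textbf{No exponential gain.})}
In the setting of Theorem \ref{T:Main}, suppose that $Q$ has no local relation on $\Sigma$. Then every link invariant $I$ satisfies
\[
\#I(\cB_n)\leq e^{o(n)}\,\#Q(\cB_n),\qquad H\big(I(L_n)\mid Q(L_n)\big)=o(n).
\]
\end{Proposition}

\begin{proof}
We have $\#I(\cB_n)\leq\#\cB_n$, and $I(L_n)$ is a function of $\rho_Q(W_n)$. Now apply Theorem \ref{T:Main}.
\end{proof}

For example, $Q$ can be the Kauffman polynomial on any fixed number of strands, and $I$ the collection of all link homologies. In contrast, for $b\geq5$ and $\Sigma=\Sall$, Theorem \ref{T:Main}(b) shows that the entropy of the Kauffman polynomial of $L_n$ exceeds that of the Alexander polynomial by an amount linear in $n$.

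\end{document}
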